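# INFERENCE OF PATTERNS WITH REPEATED ERASING AND NONERASING VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable of a pattern is *erasing* if the empty string may be substituted for it, and *nonerasing* otherwise. Uemura showed that patterns with both kinds of variables are inferable from positive examples when no variable is repeated. We study how much repetition can be allowed over a finite alphabet of $k\ge2$ letters. If variables of both kinds may occur twice, the class is not inferable for any $k$. If only erasing variables are repeated, at most $m$ times each, the answer depends on the alphabet: the class is inferable for $k\ge 2m+3$ and is not inferable for $k\le m-2$. We also show that containment of a regular one-variable pattern language in the language of a fixed pattern with ten variables, each occurring at most twice, is undecidable.

## 1 Introduction.

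A *pattern* describes the set of strings obtained by replacing its variables with constant strings, equal variables receiving equal strings. Angluin[1] required these strings to be nonempty, and proved that the resulting *nonerasing* pattern languages are inferable from positive examples in Gold's model[6]. Shinohara[14] admitted the empty string. He proved that such *erasing* pattern languages are inferable when the patterns are *regular*, that is, when no variable is repeated. Uemura[15] allowed both kinds of variables in one pattern. For regular patterns over at least three letters, he proved that semantic and syntactic containment coincide and that the languages are polynomial time inferable.

Less is known when erasing variables are repeated. Mitchell[9] proved inferability for erasing patterns in which every variable occurs *exactly* $m$ times. Reidenbach[12, 13] showed that the full class of erasing pattern languages is not inferable over two, three or four letters (see [10] for a recent account). He also showed that constant-free erasing patterns are inferable over three or more letters. Gao[5] studied erasing patterns in which every variable occurs *at most* $m$ times. He obtained non-inferability for two letters and $m\ge4$, and singled out this class over finite nonunary alphabets as the most delicate case.

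In this paper, we consider the class $\mathcal{PL}(m,n)$ of languages of patterns in which each erasing variable occurs at most $m$ times and each nonerasing variable at most $n$ times. Our main result, Theorem 5.2, is the following classification for a finite alphabet of $k\ge2$ letters.

1. If $m\le1$, the class is inferable.
2. If $m\ge2$ and $n\ge2$, the class is not inferable, whatever $k$ is.
3. If $m\ge2$ and $n\le1$, the class is inferable for $k\ge2m+3$, and is not inferable for $k\le m-2$ or $k=2$.

The first statement is easy and is included to complete the picture. The second says that inferability fails at the first step beyond regular patterns. The third determines, up to a factor of about two, how many letters are needed to compensate for repeated erasing variables. In particular, over seven or more letters, patterns with at most two occurrences of each variable are inferable if all variables are erasing, and also if all are nonerasing, but not if the two kinds are mixed.

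We first prove an equivalence of semantic and syntactic containment for patterns with the same constants, and use it to construct finite *tell-tales* in the sense of Angluin[2]. We recover morphisms from marked strings by the method of Jiang, Salomaa, Salomaa and Yu[7] and Ohlebusch and Ukkonen[11]. The idea of identifying a variable by a letter reserved for it is due to Reidenbach[13]. Here the letters are chosen separately for each variable, so the pattern may use every letter as a constant.

Next, we show that unrestricted containment is undecidable even with two occurrences of each variable. Undecidability without this bound is due to [7], and to Freydenberger and Reidenbach[4] for fixed alphabets. Bremer and Freydenberger[3] obtained it with two variables in the smaller pattern and more than two thousand in the larger. We need one and ten.

Finally, we construct languages without tell-tales. As in Reidenbach[12] and Gao[5], a competing pattern is built by relabelling the letters of a sample. The new ingredients are three patterns whose strings can always be parsed so that this relabelling needs few repetitions.

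## 2 Patterns with repeated erasing and nonerasing variables.

Throughout, $\Sigma=\{0,1,\dots,k-1\}$ with $2\le k<\infty$. Its elements are called *constants* or *letters*, and $\varepsilon$ is the empty string.

### 2.1 Pattern languages.

A *pattern* is a finite string of constants, erasing variables and nonerasing variables. A *morphism* is a homomorphism on patterns that fixes the constants. We write $p\theta$ for the image of $p$, and compose morphisms from left to right. A *substitution* is a morphism under which the image of each nonerasing variable contains a constant or a nonerasing variable. We write $p\preceq q$ if $p=q\theta$ for a substitution $\theta$, and $p\equiv q$ if $p\preceq q\preceq p$.

A *parse* of $w\in\Sigma^*$ by $p$ is a substitution $\theta$ with $p\theta=w$. The language $L(p)$ consists of the strings having a parse by $p$. Thus $p\preceq q$ implies $L(p)\subseteq L(q)$.

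For $m,n\in\{0,1,\dots,\infty\}$, let $\mathcal P(m,n)$ be the set of patterns in which each erasing variable occurs at most $m$ times and each nonerasing variable at most $n$ times. Let $\mathcal{PL}(m,n)$ be the class of their languages. The *erasing patterns* form $\mathcal P(\infty,0)$, and the regular patterns of [15] form $\mathcal P(1,1)$. In a displayed pattern, each symbol $*$ stands for a new erasing variable that occurs nowhere else.

A finite set $S\subseteq L$ is a *tell-tale* of $L$ in a class $\mathcal L$ if no $L'\in\mathcal L$ satisfies $S\subseteq L'\subsetneq L$.

### 2.2 Free letters.

Write $p=\alpha_0a_1\alpha_1\cdots a_l\alpha_l$, where the $a_i$ are constants and the *gaps* $\alpha_i$ are possibly empty strings of variables. Put $c(p)=a_1\cdots a_l$. A letter is *free* for a variable $x$ of $p$ if it differs from $a_i$ and $a_{i+1}$ (when these exist) for every gap $\alpha_i$ containing $x$.

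Let $\mathcal Q$ be the set of patterns in which every variable has at least three free letters and no nonerasing variable is repeated. Each occurrence of a variable excludes at most two letters. Hence

$$\mathcal P(m,1)\subseteq\mathcal Q\qquad\text{if } m\ge1\text{ and }k\ge2m+3.\tag{1}$$

## 3 Tell-tales and completeness.

### 3.1 Patterns with the same constants.

**Lemma 3.1.** Let $u_0a_1u_1\cdots a_lu_l=v_0a_1v_1\cdots a_lv_l$, where $a_i\in\Sigma$ and $u_i,v_i\in\Sigma^*$. If each $u_i$ contains neither $a_i$ nor $a_{i+1}$, then $u_i=v_i$ for all $i$.

*Proof.* Let $d_i$ and $d_i'$ be the positions of the displayed $a_i$ on the left and right sides, with $d_0=d_0'=0$. If $d'_{i-1}\ge d_{i-1}$, then $d_i'\ge d_i$, because $u_{i-1}$ does not contain $a_i$. Thus $d_i'\ge d_i$ for all $i$. The same argument from the right end gives $d_i'\le d_i$. □

Suppose each variable $x$ of $p$ has two distinct free letters $a_x,b_x$. A *$B$-marking* of $p$ is a substitution $\theta$ that sends each $x$ to a product of $2B$ *markers* $a_xb_x^{\,j}a_x$. The exponents $j$ are at least 3 and are distinct over all markers of all variables. The first $B$ markers form the left half of $x\theta$, and the others form its right half.

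We also allow a marking to be *pointed* at one variable $x$. In this case a free letter $d$ of $x$ is inserted between the two halves of $x\theta$, and no marker of any variable may contain $d$. If every variable has three free letters, markings pointed at any given variable exist.

In the image of a gap, every run of three or more equal letters is the middle of a marker. So a marker occurs in the image of a gap only where it was put.

**Lemma 3.2.** Let $\theta$ be a $B$-marking of $p$, possibly pointed. Suppose $q\sigma=p\theta$, $c(q)=c(p)$ and $|q|<B$. Call a marker *uncut* if each of its occurrences in the images of the gaps lies within the $\sigma$-image of a single variable occurrence of $q$.

(i) Each half of each $x\theta$ contains an uncut marker.

(ii) Choose an uncut marker $\mu_x$ of $x\theta$ for each variable $x$ of $p$. For a variable $u$ of $q$, form $u\varphi$ by reading $u\sigma$ from left to right and writing $x$ for each occurrence of a chosen marker $\mu_x$. Then $q\varphi=p$.

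*Proof.* Let $\alpha_i$ and $\beta_i$ be the gaps of $p$ and $q$. By Lemma 3.1, $\beta_i\sigma=\alpha_i\theta$. There are fewer than $B$ boundaries between consecutive symbols of $q$, and each cuts at most one marker. This proves (i).

The chosen markers occurring in $\alpha_i\theta$ spell $\alpha_i$. Since they are uncut, reading them in $\beta_i\sigma$ one variable at a time gives the same result. Hence $\beta_i\varphi=\alpha_i$. □

Applying the lemma to a $(|q|+1)$-marking of $p$ gives the following theorem. The corresponding theorem of [11] requires two letters that are absent from the patterns altogether.

**Theorem 3.3.** Let $p,q$ be erasing patterns with $c(p)=c(q)$, and suppose every variable of $p$ has two free letters. Then $L(p)\subseteq L(q)$ if and only if $p\preceq q$. In particular, this holds if $p\in\mathcal P(m,0)$ and $k\ge2m+2$.

### 3.2 Construction of tell-tales.

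An erasing pattern $r$ is *reduced* if every morphism $\rho$ with $r\rho=r$ fixes all variables of $r$ (cf. [13]). Let $\varphi$ map the variables of $r$ to strings of variables. A variable is *private* for $x$ if it occurs exactly once in $x\varphi$ and does not occur in $x'\varphi$ for any other variable $x'$ of $r$. We call $\varphi$ *faithful* if every variable of $r$ has a private variable.

**Lemma 3.4.** Given $p\in\mathcal Q$, one can compute a reduced pattern $r\in\mathcal Q$ with $|r|\le|p|$ and a faithful morphism $\varphi$ with $r\varphi=p$.

*Proof.* Choose a shortest erasing pattern $r$ for which there are morphisms with $r\varphi=p$ and $p\psi=r$. Renaming the variables of $p$ gives one candidate, so a finite search suffices. Morphisms never remove constants. Hence $c(r)=c(p)$, and $\varphi,\psi$ map variables to strings of variables.

No morphism taking $r$ to $p$ erases a variable of $r$, since deleting that variable would give a shorter candidate. If $r\rho=r$, then $\rho\varphi$ takes $r$ to $p$. Thus $\rho$ erases no variable, and comparison of lengths shows that it fixes every variable. So $r$ is reduced.

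In particular, $x\varphi\psi=x$ for every variable $x$ of $r$. Therefore $x\varphi$ contains a variable $u$ with $u\psi=x$, and $u$ is private for $x$. Every free letter of $u$ in $p$ is free for $x$ in $r$, so $r\in\mathcal Q$. □

For a function $\nu$ from the variables of $r$ to the nonnegative integers, put
$$L(r,\nu)=\{r\theta\in\Sigma^*\mid |x\theta|\ge\nu(x)\text{ for every variable }x\text{ of }r\}.$$

**Lemma 3.5.** Let $q=r\varphi$ with $\varphi$ faithful, and suppose no nonerasing variable is repeated in $q$. Then $L(q)=L(r,\nu)$, where $\nu(x)$ is the number of nonerasing variables in $x\varphi$.

*Proof.* Clearly $L(q)\subseteq L(r,\nu)$. Conversely, let $\theta$ satisfy the length bounds. If $\nu(x)=0$, assign $x\theta$ to a private variable for $x$. If $\nu(x)>0$, divide $x\theta$ into $\nu(x)$ nonempty pieces and assign them in order to the nonerasing variables of $x\varphi$. These variables are private because they occur only once in $q$. Erasing all remaining variables gives a parse of $r\theta$ by $q$. □

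**Lemma 3.6.** Let $r$ be reduced, and let $\theta$ be a $B$-marking of $r$ pointed at $x$ by the letter $d$, where $B>|r|$. If $r\tau=r\theta$, then $d$ occurs exactly once in $x\tau$ and does not occur in the $\tau$-image of any other variable of $r$.

*Proof.* Apply Lemma 3.2 with $p=q=r$, choosing for $x$ an uncut marker $\mu$ in the left half of $x\theta$. The resulting morphism fixes $r$, so it fixes every variable. Thus $\mu$ occurs in $x\tau$ and in the $\tau$-image of no other variable. The same holds for an uncut marker $\mu'$ in the right half.

Let $\alpha$ be a gap containing $x$. In $\alpha\tau=\alpha\theta$, the first occurrences of $\mu$ and $\mu'$ both lie in the first copy of $x\tau$. They also lie in the first copy of $x\theta$, where $d$ stands between them. Hence $x\tau$ contains $d$. The images of the gaps together contain $d$ exactly as many times as $r$ contains $x$, so there is no further $d$ in the image of any variable. □

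For $p\in\mathcal Q$, fix $r$ as in Lemma 3.4. For $a=0,1$, let $p^{(a)}$ be obtained from $p$ by deleting the erasing variables and replacing every nonerasing variable by $a$. For each variable $x$ of $r$, let $w_x$ be the image of $r$ under a $(|p|+1)$-marking pointed at $x$. Define
$$T(p)=\{p^{(0)},p^{(1)}\}\cup\{w_x\mid x\text{ is a variable of }r\}.$$
By Lemma 3.5, $T(p)\subseteq L(p)$. With consecutive exponents in the markers, the total length of $T(p)$ is polynomial in $|p|$.

**Lemma 3.7.** Let $p,q\in\mathcal Q$ and $T(p)\subseteq L(q)\subseteq L(p)$. Then $p$ and $q$ have equally many nonerasing variables, and $q=r\varphi$ for a faithful morphism $\varphi$.

*Proof.* Let $\bar p,\bar q$ be obtained from $p,q$ by deleting the erasing variables. The shortest strings of $L(q)$ include $p^{(0)}$ and $p^{(1)}$, and they are all shortest strings of $L(p)$. Hence they agree at exactly those positions where $\bar p$ has a constant. It follows that $\bar p$ and $\bar q$ coincide up to renaming. This gives the first assertion, and also $c(q)=c(p)=c(r)$.

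The image of $q$ under an $(|r|+1)$-marking lies in $L(q)\subseteq L(p)\subseteq L(r)$. By Lemma 3.2, $q=r\varphi$ for a morphism $\varphi$ sending variables to strings of variables.

Let $x$ be a variable of $r$, let $d$ be the letter pointing at $x$ in $w_x$, and take a parse $w_x=q\sigma$. By Lemma 3.6 with $\tau=\varphi\sigma$, the letter $d$ occurs exactly once in $x\varphi\sigma$ and in no $x'\varphi\sigma$ with $x'\ne x$. The variable of $x\varphi$ whose image contains $d$ is therefore private for $x$. □

**Theorem 3.8.** There is an effective procedure that, given $p\in\mathcal Q$, enumerates a tell-tale of $L(p)$ in $\{L(q)\mid q\in\mathcal Q\}$.

*Proof.* First output $T(p)$. There are finitely many functions $\nu$ whose values sum to the number of nonerasing variables of $p$. For all of them in parallel, search for the first string of $L(p)\setminus L(r,\nu)$, and output it if it is found. This enumerates a finite set $S\subseteq L(p)$.

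Suppose $S\subseteq L(q)\subseteq L(p)$ with $q\in\mathcal Q$. By Lemmas 3.7 and 3.5, $L(q)=L(r,\nu)$ for one of these functions. Since $S\subseteq L(q)$, the search for this $\nu$ found nothing. Thus $L(q)=L(p)$. □

**Corollary 3.9.** For erasing patterns $p,q\in\mathcal Q$, the following are equivalent:
$$\text{(i) }T(p)\subseteq L(q)\subseteq L(p),\qquad\text{(ii) }L(p)=L(q),\qquad\text{(iii) }p\equiv q.$$

*Proof.* Only the implication from (i) to (iii) needs proof. By Lemmas 3.4 and 3.7, both patterns are faithful images of $r$. Each is mapped back to $r$ by sending one private variable for each $x$ to $x$ and erasing the rest. Hence $p\equiv r\equiv q$. □

### 3.3 Patterns with different constants.

Without the assumption $c(p)=c(q)$, Theorem 3.3 has no effective counterpart. As in [7, 4, 3], we let a pattern describe the errors in a purported computation. To keep the number of occurrences at two, the errors are looked up in a constant table.

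**Theorem 3.10.** For every $k\ge2$, there is a pattern $q\in\mathcal P(2,0)$ with ten variables such that it is undecidable, given $w_1,w_2\in\Sigma^*$, whether $L(w_1\,{*}\,w_2)\subseteq L(q)$.

*Proof.* We use deterministic two-counter machines that exchange their counters at every step. The states are $1,\dots,J$, and state $J$ is halting and has no successor. A configuration $(s,a,b)$ with $s\ne J$ is followed by $(s',b,a+\delta(s'))$. Here $s'$ depends on $s$ and on whether $a=0$, and $\delta(s')\in\{-1,0,1\}$. Counters never become negative. Each state has a *phase* modulo 3, which increases by one at each step.

Such machines simulate ordinary two-counter machines, since the order of the counters, the last increment and the phase can be stored in the state. By Minsky[8], we may fix one for which halting from $(s_0,a,0)$ is undecidable given $a$. We may assume that these runs last at least three steps.

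Put $[s]=01^s0$. The *code* of a halting run with configurations $(s_i,d_i,d_{i+1})$, $0\le i\le h$, is
$$[s_0]\,0^{d_0+3}\,[s_1]\,0^{d_1+3}\cdots[s_h].\tag{2}$$
An *error* is a string of one of the following forms, where $U,V\in\Sigma^*$ and $\eta\in\{\varepsilon,0\}$.

- (E1) A letter other than 0 and 1, or $1^{J+1}$, or $10^i1$ with $1\le i\le4$.
- (E2) $[s]0^3[s']$, where $s'$ is not the successor of $s$ for $a=0$; or $[s]0^4UU\eta[s']$, where $s'$ is not the successor of $s$ for $a>0$.
- (E3) $[s]\,V00\,[s']\,UU\eta\,[s'']\,V0^{4+\delta(s')}$.
- (E4) $0^{4-\delta(s')}V\,[s']\,UU\eta\,[s'']\,V00\,[s''']$.

In (E3) and (E4), the displayed states must have consecutive phases.

Let $I_a=[s_0]0^{a+3}[s_1]0^3[s_2]$ describe the beginning of the run on $a$, and suppose $w\in I_a\Sigma^*[J]$ contains no error. By (E1), it has the form (2) for some states $s_i$ and numbers $d_i\ge0$. Now take $U,V\in0^*$. Then (E2) shows that the states follow one another correctly. For $i+2<h$, (E3) excludes $d_{i+2}>d_i+\delta(s_{i+1})$, and (E4) excludes $d_{i+2}<d_i+\delta(s_{i+1})$. So the run on $a$ halts.

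Conversely, the code of a halting run contains no error of type (E1) and no error with $U,V\in0^*$. We show that no other $U,V$ can appear in an error within it. In (2), any two runs of 1 are separated by at least five zeros. Hence a nonempty $U$ ends with 0 and has both its copies preceded by 0, and a nonempty $V$ begins and ends with 0. The runs of 1 in both copies of $U$, and in both copies of $V$, are therefore complete runs of the code.

Neither $U$ nor $V$ contains three such runs, since its two copies would then exhibit a repeated configuration. By the phases, the number of runs in $V$ is divisible by 3, so it is zero. If $U$ contained one or two runs, $UU$ would exhibit equal states one or two steps apart, contrary to the phases. Thus the code contains no error.

There is a finite table of quadruples $(e_0,e_1,e_2,e_3)$ such that a string contains an error exactly when it contains $e_0Ve_1UUe_2Ve_3$ for some entry and some $U,V$. A fixed error $f$ has the entry $(f,\varepsilon,\varepsilon,\varepsilon)$, and the second form of (E2) has $e_0=e_3=\varepsilon$. Put
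$$R(e_0,e_1,e_2,e_3)=[J+3]\,e_0\,[J+2]\,e_1\,[J+2]\,e_2\,[J+2]\,e_3\,[J+3].$$
Let $D$ be the concatenation of these strings over all entries, and define the erasing pattern
$$q={*}\;x_0\,v\,x_1\,uu\,x_2\,v\,x_3\;{*}\;[J+4]\;{*}\;R(x_0,x_1,x_2,x_3)\;{*}.$$

If $w$ contains an error, then $w[J+4]D\in L(q)$. Suppose instead that $w$ is the code of a halting run and that $w[J+4]D$ has a parse by $q$. The string $[J+4]$ occurs only once. So the images of the $x_i$ are substrings of $w$ and do not contain $1^{J+1}$. Consequently $R(x_0,x_1,x_2,x_3)$ matches a single entry of $D$, and $w$ contains an error, a contradiction.

Hence $I_a\Sigma^*[J][J+4]D\subseteq L(q)$ if and only if the run on $a$ does not halt. □

## 4 Languages without tell-tales.

### 4.1 A pairing lemma.

The next lemma gives conditions under which certain variables that occur once can be imitated, on any finite sample, by variables that occur more than once.

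**Lemma 4.1.** Let $2\le m<\infty$ and $p\in\mathcal P(m,n)$. Let $E,F$ be disjoint sets of erasing variables of $p$. Suppose each variable of $E$ occurs once, each variable of $F$ occurs at most $m-1$ times, and the following hold.

(A) Every $w\in L(p)$ has a parse in which each letter occurring in the image of a variable of $E$ also occurs in the image of a variable of $F$.

(B) For every $B$, there is a string $w\in L(p)$ such that, in every parse of $w$, the positions generated by variables of $E$ include $B$ disjoint nonempty substrings, each of which occurs only once in $w$.

Then $L(p)$ has no tell-tale in $\mathcal{PL}(m,n)$. If $p$ is constant-free, this remains true for the constant-free patterns of $\mathcal P(m,n)$.

*Proof.* Let $S\subseteq L(p)$ be finite. For each $w\in S$, take a parse $\theta_w$ as in (A). Consider the positions of the strings $x\theta_w$ for $x\in E\cup F$, taking one copy for each variable. For each letter, group the $E$-positions carrying that letter into pairs. If one is left over, pair it with an $F$-position carrying the same letter. Label both positions of each pair with one new erasing variable, and give each remaining $F$-position a new erasing variable of its own. Let $x[w]$ be the string of labels of $x\theta_w$. Different strings $w$ use disjoint sets of labels.

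Put $x\varphi=\prod_{w\in S}x[w]$ for $x\in E\cup F$, let $\varphi$ fix the other variables, and put $q=p\varphi$. Every label occurs in $q$ at most $m$ times. Hence $q\in\mathcal P(m,n)$ and $L(q)\subseteq L(p)$. No constants have been introduced. To obtain $w\in S$ from $q$, replace its labels by their letters, erase the other labels, and apply $\theta_w$ to the remaining variables. Thus $S\subseteq L(q)$.

Now take $w$ as in (B) with $B=|q|+1$, and suppose $w$ has a parse $\sigma$ by $q$. Then $\varphi\sigma$ is a parse by $p$. At least one of the $B$ substrings is not cut by a boundary between symbols of $q$. It lies within $u\sigma$ for a label $u$ of an $E$-position. But $u$ occurs at least twice in $q$, so this substring occurs at least twice in $w$, a contradiction. Therefore $L(q)\ne L(p)$. □

We use two conventions when applying the lemma. First, let $\langle p_1,\dots,p_h\rangle$ denote the concatenation of the *components* $p_i$ with $01^70$ inserted between consecutive ones. If no $w_i$ contains $1^7$, then $\langle w_1,\dots,w_h\rangle$ contains $1^7$ exactly $h-1$ times. In that case every parse of it by $\langle p_1,\dots,p_h\rangle$ maps $p_i$ to $w_i$.

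Second, a *filler* is a product of $B$ strings $010^j10$ with $j\ge10$, where all exponents in all fillers of a string are distinct. A filler begins and ends with 0 and does not contain 11. The strings constructed below have no other run of ten zeros, so each of these factors occurs only once. To prove (B), it therefore suffices to show that in every parse some filler is generated entirely by variables of $E$.

### 4.2 Two occurrences of each variable.

In the following pattern, the repeated nonerasing variables allow the part between their occurrences to be kept short. This leaves enough unused variables to move any $k$ gaps of the second component into $F$.

**Theorem 4.2.** If $k\ge3$, some language of $\mathcal{PL}(2,2)$ has no tell-tale in $\mathcal{PL}(2,2)$. If $k\ge5$, the same holds for the constant-free patterns of $\mathcal P(2,2)$.

*Proof.* Put $K=2k^2+2$ and $M=(k+1)K$. Let $z_1,z_2$ be nonerasing and let the $t_i,x_i$ be erasing. Define
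$$P_1={*}\;z_1z_2\;t_1t_2\cdots t_M\;z_1z_2\;{*},\qquad P_2=x_0\,t_1\,x_1\,t_2\cdots t_M\,x_M,$$
and $p=\langle P_1,P_2\rangle$. Let $F=\{x_K,x_{2K},\dots,x_{kK}\}$, and let $E$ consist of the other $x_i$.

*Condition* (A). Given $w\in L(p)$, choose a parse $\theta$ for which $W=(t_1\cdots t_M)\theta$ is shortest. We claim that $|W|<K$. Otherwise $W$ contains $k^2+1$ disjoint substrings of length 2, so $W=W_1vW_2vW_3$ with $|v|=2$. Let $z_1z_2$ generate $v$, and shorten each $t_i\theta$ to its part lying in $W_2$. The two stars generate the rest of the first component. In the second component, the parts removed from $t_i\theta$ are given to $x_{i-1}$ and $x_i$. This parse contradicts the choice of $\theta$.

Thus $W=b_1\cdots b_h$ with $b_i\in\Sigma$ and $h<K$, and $P_2\theta=g_0b_1g_1\cdots b_hg_h$ for some $g_i\in\Sigma^*$. Choose indices $i_1<\dots<i_d$, with $d\le k$, such that every letter occurring in some $g_i$ occurs in one of $g_{i_1},\dots,g_{i_d}$. For $0\le i\le h$, put
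$$\pi(i)=jK+i-i_j,$$
where $j$ is the largest index with $i_j\le i$. If there is no such index, put $\pi(i)=i$. Since $h<K$, the map $\pi$ is strictly increasing with values at most $M$, and $\pi(i_j)=jK$.

Assign $g_i$ to $x_{\pi(i)}$ for $0\le i\le h$, and $b_i$ to $t_{\pi(i)}$ for $1\le i\le h$. Erase all other $x_i$ and $t_i$. The images of both components are unchanged, and $g_{i_1},\dots,g_{i_d}$ are now images of variables of $F$. This proves (A).

*Condition* (B). Let $W=b_1\cdots b_k$ be the string $222$ followed by the letters $3,\dots,k-1$. With fillers $G_0,\dots,G_k$, put
$$w=\langle\,00W00,\;G_0b_1G_1\cdots b_kG_k\,\rangle\in L(p).$$
The only string of length 2 with two disjoint occurrences in $00W00$ is $00$. Hence every parse maps $z_1z_2$ to $00$ and $t_1\cdots t_M$ to $W$. The fillers contain only 0 and 1, so in the second component the $t_i$ generate exactly the displayed letters $b_1,\dots,b_k$. Each nonempty image of an $x_i$ thus lies within one filler. There are $k+1$ fillers and only $k$ variables in $F$, so some filler is generated entirely by $E$. Lemma 4.1 now applies.

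For $k\ge5$, use instead the constant-free pattern $z_0P_1z_0P_2$, with $z_0$ nonerasing. The proof of (A) is unchanged. For (B), put $a=k-1$, let $W=b_1\cdots b_k$ be $22233$ followed by $4,\dots,k-2$, and take
$$w=a\,00W00\,a\,G_0b_1G_1\cdots b_kG_k.$$
The letter $a$ occurs only twice, so the two copies of $z_0$ begin at these occurrences. Thus $P_1$ generates a suffix of $00W00$. This suffix must contain two disjoint copies of a string of length 2, so it is all of $00W00$. Hence $z_0$ generates $a$, and the preceding argument applies. □

Over two letters, nonerasing variables are not needed. The next theorem lowers the bound of four occurrences in [5] to two, at the price of using constants.

**Theorem 4.3.** If $k=2$, some language of $\mathcal{PL}(2,0)$ has no tell-tale in $\mathcal{PL}(2,0)$.

*Proof.* Take $E=\{e\}$, $F=\{x_0,x_1\}$ and the erasing pattern
$$p=\langle\;t_1t_2\,1\,{*},\quad t_3t_4\,0\,{*},\quad s\,t_1x_1t_2\,{*},\quad {*}\,s\,e\,t_3x_0t_4\,{*}\;\rangle.$$

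*Condition* (A). Take a parse $\theta$. If $(t_1t_2)\theta$ contains 1, shorten it to the prefix before its first 1. The first component is still matched. In the third, the suffixes removed from $t_1\theta$ and $t_2\theta$ are given to $x_1$ and the star. So we may assume $(t_1t_2)\theta\in0^*$, and likewise $(t_3t_4)\theta\in1^*$. If $x_0\theta$ contains 0 and $x_1\theta$ contains 1, we are done.

Suppose $x_0\theta\in1^*$. Then $(e\,t_3x_0t_4)\theta=(e\,t_3t_4x_0)\theta$. Assign $e\theta$ to $x_0$ and $(t_3t_4)\theta$ to $t_4$, erase $e$ and $t_3$, and give the old image of $x_0$ to the last star. This is a parse in which $e$ is erased.

Suppose $x_1\theta\in0^*$. The same change in the third component erases $s$. In the fourth component, the first star takes over $(se)\theta$, so again $e$ is erased. In both cases (A) holds.

*Condition* (B). With a filler $G$, put
$$w=\langle\,001,\;1^60,\;11010,\;11\,G\,1110111\,\rangle\in L(p).$$
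Every parse maps $t_1t_2$ to $00$ and $t_3t_4$ to $1^6$. The third component does not contain $00$, so $t_1$ and $t_2$ each generate 0, and $s$ generates 11. The fourth does not contain $1^4$, so $t_3$ and $t_4$ generate its two copies of 111. Since 11 occurs in $11G$ only at the beginning, $e$ generates $G$. □

### 4.3 Erasing variables over larger alphabets.

For $k\ge3$, we construct an erasing pattern with a variable $s_b$ for each letter $b$. It is arranged so that the single variable of $E$ can be erased unless the image of every $s_b$ ends with $b$.

**Theorem 4.4.** If $k\ge3$, some language of $\mathcal{PL}(k+2,0)$ has no tell-tale in $\mathcal{PL}(k+2,0)$.

*Proof.* For each $b\in\Sigma$ we define a group of $k$ components. The group has its own erasing variables $g_0,\dots,g_{k-1}$ and $v_2,\dots,v_{k-1}$. Its variable $g_0$ is also denoted by $s_b$. Put $v_1=\varepsilon$. Let $v_k$ stand for $s_{b-1}$ if $b\ge1$, and for the constant $k-1$ if $b=0$. Write
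$$a_j=(b+j)\bmod k,\qquad \gamma_j=g_{j-1}\cdots g_1g_0.$$
The components of the group are
$$C_j={*}\;a_j\,v_j\,\gamma_j\,v_{j+1}\;{*}\quad(1\le j\le k-1),\qquad C_k=\gamma_k.$$

Let $p$ have as its components those of all groups, followed by $e\,s_{k-1}\,{*}$ with a new erasing variable $e$. Put $E=\{e\}$ and $F=\{s_0,\dots,s_{k-1}\}$. Each $s_b$ occurs $k+1$ times, and no variable occurs more often.

*Condition* (A). Fix a parse $\theta$, a group $b$ and an index $1\le j\le k-1$. Consider the following change: assign $(g_j\cdots g_0)\theta$ to $g_j$, and erase $g_0,\dots,g_{j-1}$ and $v_2,\dots,v_j$. Its effects are these.

- For $i>j$, the image of $C_i$ is unchanged.
- For $i<j$, the component $C_i$ reduces to ${*}\,a_i\,{*}$, which can generate its old image.
- The one occurrence of $s_b$ outside the group is followed by a star, which takes over its old image.
- The component $C_j$ reduces to ${*}\,a_jv_{j+1}\,{*}$. This can generate its old image if $s_b\theta$ ends with $a_j$, or if $v_{j+1}\theta=\varepsilon$.

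Thus $s_b$ can be erased if its image ends with a letter other than $b$. Taking $j=k-1$, it can also be erased if $b\ge1$ and $s_{b-1}$ is erased.

If every $s_b\theta$ ends with $b$, then (A) holds for $\theta$. Otherwise some $s_b$ is erased or can be erased. We then erase $s_{b+1},\dots,s_{k-1}$ in turn, and finally give the image of $e$ to the last star. So (A) holds in this case too.

*Condition* (B). In group $b$, substitute $b$ for $s_b$ and $a_{j-1}$ for $v_j$, $2\le j\le k-1$. Substitute a filler $G$ for $e$, and erase all other variables. Let $w$ be the resulting string. The components of group $b$ become
$$a_1\,b\,a_1,\qquad a_j\,a_{j-1}\,b\,a_j\quad(2\le j\le k-1),\qquad b.$$

Let $\sigma$ be any parse of $w$. We prove $s_b\sigma=b$ by induction on $b$. In group $b$ we have $v_k\sigma=a_{k-1}$, by definition if $b=0$ and by the induction hypothesis otherwise. The component $C_k$ gives $|\gamma_j\sigma|\le1$ for every $j$.

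Suppose $v_{j+1}\sigma$ begins with $a_j$. This letter occurs in the $j$-th component only at its two ends, so $(v_j\gamma_j)\sigma$ is the string between them. For $j\ge2$ that string is $a_{j-1}b$, and hence $v_j\sigma$ begins with $a_{j-1}$. Descending from $j=k-1$ to $j=1$, we obtain $s_b\sigma=(v_1\gamma_1)\sigma=b$.

In particular, $s_{k-1}$ generates the letter $k-1$, which does not occur in $G$. Hence $e\sigma=G$, and Lemma 4.1 applies with $m=k+2$. □

## 5 Learning of patterns with repeated variables.

### 5.1 Inductive inference from positive examples.

A class $\mathcal L=L_0,L_1,\dots$ of nonempty languages is *indexed* if membership of $w$ in $L_i$ is decidable from $w$ and $i$. Each $\mathcal{PL}(m,n)$ is indexed by its patterns. The class is *inferable from positive examples*[6] if some algorithm, reading any enumeration of any $L\in\mathcal L$, outputs a sequence of indices that is eventually constant and equal to an index of $L$. It has *finite thickness* if each string belongs to only finitely many of its languages.

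**Theorem 5.1** (Angluin[2]). An indexed class is inferable from positive examples if and only if there is an effective procedure that, given $i$, enumerates a tell-tale of $L_i$ in the class. Every indexed class with finite thickness is inferable from positive examples.

### 5.2 The classification.

**Theorem 5.2.** Let $2\le k<\infty$ and $m,n\in\{0,1,\dots,\infty\}$.

(i) If $m\le1$, then $\mathcal{PL}(m,n)$ is inferable from positive examples.

(ii) If $m\ge2$ and $n\ge2$, then $\mathcal{PL}(m,n)$ is not inferable from positive examples.

(iii) If $m\ge2$ and $n\le1$, then $\mathcal{PL}(m,n)$ is inferable from positive examples for $k\ge2m+3$, and is not for $k\le m-2$ or $k=2$.

*Proof.* (i) Since no erasing variable is repeated, adjacent erasing variables can be merged without changing the language. If $w\in L(p)$, then $p$ has at most $|w|$ occurrences of constants and nonerasing variables. After merging, $|p|\le2|w|+1$. So the class has finite thickness.

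(ii) A language without a tell-tale in a class has none in any larger class. Apply Theorem 5.1, with Theorem 4.2 for $k\ge3$ and Theorem 4.3 for $k=2$.

(iii) The positive assertion follows from (1) and Theorems 3.8 and 5.1. The negative assertions follow from Theorems 4.3 and 4.4 as in (ii). □

In case (iii), the values $k\ge3$ with $m-1\le k\le2m+2$ remain open.

All letters are free in a constant-free pattern. Thus Theorem 3.8 includes Reidenbach's theorem[13] that constant-free erasing patterns are inferable for $k\ge3$. Constant-free nonerasing patterns have finite thickness. Together with Theorems 4.2 and 5.2, this gives the following.

**Corollary 5.3.** Let $k\ge7$, and consider the patterns in which every variable occurs at most twice. Those with only erasing variables are inferable from positive examples, and so are those with only nonerasing variables, but the whole class is not. For constant-free patterns, the same holds for $k\ge5$.
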